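# Solution Selection by the Stochastic Fixed Point Optimization Algorithm for Redundant Classifier Ensembles

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic fixed point optimization algorithm for classifier ensembles has been analyzed under uniqueness of the solution, which can fail when the classifiers are linearly dependent. We ask whether the algorithm then converges and which solution it returns. The answer depends on $c=\lim\lambda_n\log n$, where $\lambda_n$ is the step size. If $c=0$, the iterates converge almost surely to a single solution, even when the steps are not square summable. If $c>0$, rare runs of samples push the iterates against the constraints and move them along the solution polytope. The possible limits form a smaller polytope, which we describe by an entropy-constrained control problem. Above a critical value of $c$, and under a general position condition, the iterates converge in probability to one deterministic solution, independent of the initial point. Small constant steps select the same solution. The results also hold for projected stochastic gradient descent for least squares over any polytope.**

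***Index Terms*—classifier ensemble, fixed point, implicit bias, large deviations, quasi-nonexpansive mapping, stochastic approximation**

## I. Introduction

The *classifier ensemble problem with sparsity and diversity learning* [2] asks for nonnegative classifier weights that minimize a least-squares loss under an $\ell_1$ bound and a diversity bound. Iiduka [1] wrote its feasible set as the fixed point set of a computable mapping and proposed the *stochastic fixed point optimization algorithm*. The convergence theorem [1, Theorem III.2] asks only that $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.

That theorem rests on uniqueness of the solution, which [1, Proposition II.1(iii)] derives from strict convexity of the loss. However, the loss is strictly convex only if the classifiers' output vectors are linearly independent. This fails when two classifiers agree on the training set, or when there are more classifiers than samples. Such a *redundant* ensemble can have a whole polytope of optimal weights, some sparse and some dense. Does the algorithm still converge, and to which weights?

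Existing theory leaves both questions open. For convex problems with several minimizers, convergence of stochastic iterates is usually proved by quasi-Fejér arguments, which need $\sum_n\lambda_n^2<\infty$ [3], [4]. The ODE method allows $\lambda_n=o(1/\log n)$ but gives convergence only to the solution set [5]. The recent almost sure rates for projected stochastic gradient descent (SGD) on polytopes in [6, Corollary S.2.1] assume strong convexity.

Selection by noise is known in other settings. The large deviations analysis of SGD in [7] assumes nondegenerate noise and compares different connected components of the critical set. In [8], [9], selection comes from averaging small fluctuations. Here the solution set is connected, and neither the gradient nor the noise has any component along it.

We make two contributions.

1. For $\lambda_n=o(1/\log n)$, we prove almost sure convergence to a single solution (Theorem III.2). Under Slater's condition, the rate is $O(\sqrt{\lambda_n\log n})$ for $\lambda_n\propto n^{-p}$ and every $p\in(0,1)$.
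2. For slower and for constant steps, we determine which solutions survive (Theorems III.1 and III.3). They are those from which the sampling noise has the most difficulty dislodging the iterates.

To our knowledge, both results are new even for projected SGD on a polytope.

Several classical ideas enter the proofs. The scale $1/\log n$ is that of simulated annealing [10] and of the Erdős–Rényi law [11], and our control cost is a Freidlin–Wentzell action [12]. Lemma A.2 is a relative of the polyhedral stability results in [13], [14]. Lemma C.3 adapts the fact that a sequence that is Fejér monotone with respect to a ball has finite length [15, Chapter 5].

Section II sets up the problem, Section III states the theorems, Section IV gives two examples, and Section V concludes. The proofs are in the appendices.

## II. Mathematical Preliminaries

### A. Definitions and Notation

For a closed convex set $\Omega\subset\mathbb R^N$, we write $P_\Omega$ for the metric projection and $N_\Omega$ for the normal cone. We put $a\wedge b:=\min\{a,b\}$. A mapping $Q$ is *quasi-firmly nonexpansive* if

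$$\|Qx-y\|^2+\|Qx-x\|^2\le\|x-y\|^2\qquad(x\in\mathbb R^N,\ y\in\mathrm{Fix}(Q)).\tag{1}$$

It is *fixed-point closed* if $x_n\to x$ and $x_n-Qx_n\to0$ imply $Qx=x$. The *subgradient projection* of a convex function $g$ fixes $x$ if $g(x)\le0$. Otherwise it maps $x$ to $x-g(x)u/\|u\|^2$, where $u\in\partial g(x)$. All mappings are assumed measurable.

### B. Classifier Ensemble Problem and Its Existing Method

Let $z_m\in\mathbb R^N$ collect the outputs of $N$ classifiers on sample $m\in\{1,\dots,M\}$, and let $l_m$ be its label. Put

$$F_m(x):=\tfrac12(\langle z_m,x\rangle-l_m)^2,\qquad G_m:=\nabla F_m,\qquad f:=\frac1M\sum_mF_m.$$

The problem is to minimize $f$ subject to

$$x\in\mathbb R^N_+,\qquad\|x\|_1\le t_1,\qquad f_{\rm div}(x):=\sum_m\big(\langle[z_m],x\rangle-\langle z_m,x\rangle^2\big)\ge t_2,\tag{2}$$

where $[z_m]$ is the entrywise square of $z_m$. We assume that (2) is feasible.

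Let $Q_1:=P_{\mathbb R^N_+}$, and let $Q_2,Q_3$ be the subgradient projections of $\|\cdot\|_1-t_1$ and $t_2-f_{\rm div}$. For positive $\omega_i$ with sum one, set

$$Q:=\tfrac12\Big(\mathrm{Id}+\sum_{i=1}^3\omega_iQ_i\Big).\tag{3}$$

This mapping is quasi-firmly nonexpansive and fixed-point closed, and its fixed point set is given by (2) [1, Section II-C].

**Algorithm 1** [1]. Let $\alpha\in[0,1)$, $T:=\alpha\mathrm{Id}+(1-\alpha)Q$, and $x_0\in C$, where $C$ is compact and convex. With deterministic steps $\lambda_n>0$ and independent indices $\xi_n$ uniform on $\{1,\dots,M\}$, iterate

$$x_{n+1}:=P_C\big[Tx_n-\lambda_nG_{\xi_n}(Tx_n)\big].$$

### C. Formulation for Redundant Ensembles

Let $K:=\{x:\langle z_m,x\rangle=0\text{ for all }m\}$. Unless stated otherwise, $Q$ is any mapping with the following two properties.

**(A1)** $Q$ is quasi-firmly nonexpansive and fixed-point closed, and $\emptyset\ne X:=\mathrm{Fix}(Q)\subset\mathrm{int}\,C$.

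**(A2)** $X=\{x:g_j(x)\le0\text{ for all }j\}$ for finitely many differentiable convex functions $g_j$ with $P_K\nabla g_j$ constant. For each $x$ there is $x'\in\{x,Qx\}$ such that $x-Qx$ is a nonnegative combination of those $\nabla g_j(x')$ with $g_j(x')\ge0$.

For the convergence rate only, we also use an error bound.

**(EB)** There is $\kappa>0$ with $\|x-Qx\|\ge\kappa\,\mathrm{dist}(x,X)$ on $C$.

**Proposition II.1** *Let $C$ contain the feasible set in its interior. The mapping (3) satisfies (A1) and (A2). It satisfies (EB) if some point satisfies (2) strictly. The projection onto a polytope satisfies all three conditions.*

With $Q=P_X$, $\alpha=0$, and $C$ large, the sequence $(P_Xx_n)$ is projected SGD.

Let $f^\star$ and $X^\star$ be the minimum and the set of minimizers of $f$ over $X$. The function $f$ is constant along $K$ and strongly convex on $K^\perp$. Hence $X^\star=X\cap(x^\star+K)$ for any solution $x^\star$, and this set is a polytope by (A2).

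**Problem II.1** *Determine whether Algorithm 1 converges, and which points of $X^\star$ can be its limit.*

### D. Cores of the Solution Set

Put

$$L:=\mathrm{span}(X^\star-X^\star)\subset K,\qquad V:=L^\perp,\qquad Y:=P_V(X).$$

All solutions have the same projection $v^\star$ onto $V$, which is the unique minimizer of $f$ over $Y$. The vectors $b_j:=P_L\nabla g_j$ are constant, so $g_j(x+k)=g_j(x)+\langle b_j,k\rangle$ for $k\in L$. Let $J:=\{j:b_j\ne0\}$. The constraints with $j\notin J$ hold throughout $Y+L$.

A *control* is a measurable map $w$ from some interval $[0,\tau]$ to the probability simplex of $\mathbb R^M$. It describes temporary sample frequencies. We write $\bar w$ for the uniform control and $\mathbf 1_m$ for the $m$th vertex of the simplex. The *cost* of a control is

$$I(w):=\int_0^\tau\sum_mw_m(t)\log\big(Mw_m(t)\big)\,dt.$$

A *flow* of $w$ on $\Omega\in\{X,Y\}$ is an absolutely continuous solution of

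$$\dot\phi\in-\sum_mw_m(t)G_m(\phi)-N_\Omega(\phi).$$

There is exactly one flow from each point of $\Omega$, and its speed is at most $\max_m\max_\Omega\|G_m\|$ [16, Chapter III].

For $c\in(0,\infty]$, let $U_c$ be the closure of the set of endpoints of flows on $Y$ that start at $v^\star$ and have cost less than $c$. Put $\sigma_j(c):=\max_{U_c}g_j$. The *$c$-core* is

$$\begin{aligned}S_c&:=\{v^\star+k:\ k\in L,\ U_c+k\subset X\}\\&\ =\{v^\star+k:\ k\in L,\ \sigma_j(c)+\langle b_j,k\rangle\le0\ \ (j\in J)\}.\end{aligned}\tag{4}$$

Thus $S_c$ is obtained from $X^\star$ by moving its bounding hyperplanes inward, and it shrinks as $c$ grows. Define

$$c^*:=\sup\{c\in(0,\infty):\dim S_c=\dim X^\star\}.$$

These objects depend only on the data and on $X$.

**Proposition II.2** *Let $\ell:=\dim X^\star$.*

(i) *We have $c^*>0$, $S_c=\bigcap_{a<c}S_a$, and $S_{c^*}\ne\emptyset$.*

(ii) *We have $\dim S_{c^*}<\ell$ if $c^*<\infty$. The same holds if $\ell\ge1$ and some convex combination of the $F_m$ has a unique minimizer over $X$.*

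(iii) *If $\dim S_{c^*}<\ell$ and any $\ell$ of the vectors $b_j$ $(j\in J)$ are linearly independent, then $S_{c^*}$ is a single point.*

The independence condition is automatic for $\ell=1$. It may be checked on any finite description of $X$ by functions that are affine along $L$ with constant slopes $b_j$. For (2), $N+2$ inequalities suffice.

## III. Convergence and Selection

### A. Constant step-size rule

**Theorem III.1** *Let $\lambda_n\equiv\lambda$. For all $c\in(0,\infty)$ and $\epsilon>0$,*

$$\lim_{\lambda\downarrow0}\ \sup_{x_0\in C}\ \sup_{n\ge e^{c/\lambda}}\mathbb P\big[\mathrm{dist}(x_n,S_{c\wedge c^*})>\epsilon\big]=0.$$

*In particular, $\lim_{\lambda\downarrow0}\limsup_{n}\mathbb P[\mathrm{dist}(x_n,S_{c^*})>\epsilon]=0$.*

The weights therefore keep changing long after the loss has settled, until they reach the innermost core. The proof is in Appendix C.

### B. Diminishing step-size rule

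**Theorem III.2** *Suppose that $\sum_n\lambda_n=\infty$ and $\lambda_n\log n\to0$. Then $(x_n)$ converges almost surely to a random point $x_\infty\in X^\star$. If (EB) holds and $\lambda_n=\lambda_0(n+1)^{-p}$ with $p\in(0,1)$, then almost surely*

$$\|x_n-x_\infty\|=O\big(\sqrt{\lambda_n\log n}\big).$$

**Theorem III.3** *Suppose that $\lambda_n\to0$ and $\lambda_n\log n\to c\in(0,\infty]$. If $c=\infty$, suppose also that $(\lambda_n)$ is nonincreasing and $\lambda_{2n}/\lambda_n\to1$.*

(i) *$\mathrm{dist}(x_n,S_{c\wedge c^*})\to0$ in probability. In particular, if $c\ge c^*$ and $S_{c^*}=\{x^\circ\}$, then $x_n\to x^\circ$ in probability from every initial point.*

(ii) *If $c<c^*$, then $(x_n)$ converges in probability to a random point $x_\infty\in S_c$.*

(iii) *Let $c<c^*$, and let $y$ lie in the relative interior of $S_c$. If the algorithm starts from $y$ at iteration $n_0$, then $\mathbb P[x_\infty=y]\to1$ as $n_0\to\infty$.*

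(iv) *If $c<\infty$ and the $F_m$ have no common minimizer over $X$, then almost every sample path fails to converge.*

By (iii), no smaller closed set can replace $S_c$ in (ii). By (iv), the logarithmic condition in Theorem III.2 cannot be relaxed to $\lambda_n=O(1/\log n)$. The two theorems are proved in Appendices B and C.

### C. Line search step-size rule

Algorithms 2 and 3 of [1] choose $\lambda_n\in[\underline\lambda_n,\overline\lambda_n]$ by an Armijo search on $F_{\xi_n}$. The first trial step is $\overline\lambda_n$.

**Corollary III.1** *Theorem III.2 and parts (i), (ii), and (iv) of Theorem III.3 hold for this line search, with $\overline\lambda_n$ in place of $\lambda_n$.*

## IV. Examples

**Example IV.1 (the selected solution).** Take four samples with $z_m=(1,2)$ and labels $1,1,1,-1$. Let $t_1=1$ and $t_2=7/4$. Write $x=(p,q)$ and $s=p+2q$. The diversity constraint is $p+4q-s^2\ge7/16$, and

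$$X^\star=\{(p,q):s=1/2,\ 3/32\le q\le1/4\}.$$

On $X$ we have $2s-s^2\ge7/16$. Hence $s\ge1/4$, with equality only at $(0,1/8)$.

The control $\mathbf 1_4$ gives $\dot s=-5(s+1)$. It reaches $s=1/4$ at cost $\frac15\log4\cdot\log\frac65<0.06$. Thus $c^*<0.06$, and $S_{c^*}$ is a point by Proposition II.2.

All flows on $Y$ from $v^\star$ have $s\in[1/4,1]$. The segment from $(0,1/8)$ to $(3/20,17/40)$ is feasible, is parallel to $V$, and covers this range of $s$. Its point with $s=1/2$ therefore belongs to every core, so

$$x^\circ=(1/20,\ 9/40).$$

With $\lambda_n=0.1/\log(n+2)$, Algorithm 1 converges in probability to $x^\circ$ for all $x_0$, $\alpha$, and $\omega_i$. This point differs from the sparse solution $(0,1/4)$, from the minimum-norm solution $(1/10,1/5)$, and from the midpoint of $X^\star$.

**Example IV.2 ((A2) cannot be dropped).** In $\mathbb R\times\mathbb C$, let $X=[-1,0]\times\mathbb D$, where $\mathbb D$ is the closed unit disk. With $u_+:=\max\{u,0\}$ and $\theta(u):=(u_+^2\wedge1)/20$, define

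$$R(u,k):=\Big(P_{[-1,0]}u,\ \big(1+4(e^{i\theta(u)}-1)\big)P_{\mathbb D}k\Big).$$

The first component lowers the squared distance to any point of $X$ by at least $u_+^2$, and the second raises it by at most $u_+^2$. Hence $Q:=(\mathrm{Id}+R)/2$ is continuous and satisfies (A1), with $C$ the ball of radius $2$.

Take $\alpha=1/2$, $f(u,k)=(u-1)^2/2$, $x_0=(0,1)$, and $1\ge\lambda_n\to0$. Then

$$u_{n+1}=\tfrac34(1-\lambda_n)u_n+\lambda_n\in[\lambda_n,1],\qquad k_{n+1}=e^{i\theta(u_n)}k_n.$$

Whenever $\sum_n\lambda_n^2=\infty$, the rotation angles tend to zero and have infinite sum. The cluster points then fill a circle. So (A1) alone cannot give convergence beyond square-summable steps.

## V. Conclusion

For redundant ensembles, Algorithm 1 converges almost surely to one solution when $\lambda_n=o(1/\log n)$. Slower steps restrict the limit to a core of the solution polytope. Under the conditions of Proposition II.2, sufficiently slow steps select one deterministic solution. When $c\ge c^*$ and $S_{c^*}$ has positive dimension, we have proved convergence only to that set. Whether further selection occurs inside it remains open.

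## Appendix A: Proofs of Propositions and Lemmas

Write $\rho(x):=\mathrm{dist}(x,X)$, $d(x):=\mathrm{dist}(x,X^\star)$, and $D:=\mathrm{diam}\,C$. Let $B,\Gamma>0$ bound all $\|G_m\|$ and all $\|\nabla g_j\|$, respectively, on a ball containing every point used below. Put

$$v_n:=P_Vx_n,\qquad k_n:=P_Lx_n,\qquad\pi_n:=k_{n+1}-k_n.$$

Inequality (1) is equivalent to $\langle x-Qx,Qx-y\rangle\ge0$. It therefore also holds for $T$.

*Proof of Proposition II.1.* For (3), take as the $g_j$ the negated coordinates, the functions $\langle e,\cdot\rangle-t_1$ with $e\in\{\pm1\}^N$, and $t_2-f_{\rm div}$. Every subgradient of $\|\cdot\|_1$ at $x$ is a convex combination of vectors $e$ with $\langle e,x\rangle=\|x\|_1$. Thus (A2) holds with $x'=x$.

Applying (1) to each $Q_i$ with $y=P_Xx$ gives

$$\sum_i\omega_i\|x-Q_ix\|^2\le2\|x-Qx\|\rho(x).$$

Let $g:=\max_jg_j$ and $x\in C\setminus X$. Then $\max_i\|x-Q_ix\|\ge g(x)/\Gamma$. If $g(\hat x)<0$, convexity along the segment $[x,\hat x]$ gives $\rho(x)\le Dg(x)/|g(\hat x)|$. These three bounds imply (EB).

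For the projection onto a polytope, (A2) with $x'=Qx$ is the formula for the normal cone. Conditions (A1) and (EB) are immediate. □

**Lemma A.1** *For each $\epsilon>0$ there is $\gamma>0$ such that $\lambda_n\le\gamma$ implies $\rho(x_{n+1})\le\max\{\epsilon,\rho(x_n)-\gamma\}$. When $\rho(x_n)$ and $\lambda_n$ are small enough, $P_C$ is inactive at step $n$, and*

$$\|\pi_n\|\le\rho(x_n),\qquad-\pi_n\in\mathrm{cone}\{b_j:j\in J,\ |g_j(x_n)|\le\Gamma\rho(x_n)\}.\tag{5}$$

*Proof.* We have $\rho(x_{n+1})\le\rho(Tx_n)+B\lambda_n$ and $\rho(Tx)^2\le\rho(x)^2-\|Tx-x\|^2$. By fixed-point closedness and compactness, $\|Tx-x\|$ is bounded away from zero on $\{x\in C:\rho(x)\ge\epsilon/2\}$. This proves the first claim.

Since $X\subset\mathrm{int}\,C$, the projection $P_C$ is inactive when $\rho(x_n)+B\lambda_n$ is small. In that case $\pi_n=P_L(Tx_n-x_n)$, because every $G_m$ takes values in $V$. Now (5) follows from (A2) and $\|x-Qx\|\le\rho(x)$. □

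In particular, if $\lambda_n\to0$, then $\rho(x_n)\to0$ uniformly over all sample paths.

**Lemma A.2** *Let $\varphi_1,\dots,\varphi_p$ be affine functions with gradients $b_1,\dots,b_p$. There is $H$ such that, for every $\epsilon\ge0$, any finite or infinite sequence satisfying*

$$k_{n+1}-k_n\in\mathrm{span}\{b_j:|\varphi_j(k_n)|\le\epsilon,\ |\varphi_j(k_{n+1})|\le\epsilon\}$$

*for all $n$ has diameter at most $H\epsilon$.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Let $H'$ work for all proper subfamilies. Say that step $n$ *uses* $j$ if both displayed bounds hold. If some $j$ is never used, the diameter is at most $H'\epsilon$.

Otherwise, fix $j$ and $n$. The point $k_n$ is joined to an endpoint of a step that uses $j$ by a possibly empty string of steps that do not use $j$. Hence $|\varphi_j(k_n)|\le(1+H'\|b_j\|)\epsilon$. All differences $k_n-k_{n'}$ lie in $\mathrm{span}\{b_1,\dots,b_p\}$, on which $\max_j|\langle b_j,\cdot\rangle|$ is a norm. The claim follows. □

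For controls on $[0,\tau]$, put $|w-w'|:=\max_{t\le\tau}\|\int_0^t(w-w')\|_1$. The inequalities of Pinsker and Cauchy–Schwarz give

$$|w-\bar w|\le\sqrt{2\tau I(w)}.\tag{6}$$

Flows of $\bar w$ are projected gradient flows of $f$, so $f(\phi(t))-f^\star\le D^2/(2t)$. By compactness, those on $X$ approach $X^\star$, and those on $Y$ approach $v^\star$, uniformly in the initial point.

**Lemma A.3**

(i) *Flows $\phi,\phi'$ of controls $w,w'$ on $[0,\tau]$, on the same set, satisfy*

$$\|\phi(t)-\phi'(t)\|^2\le\|\phi(0)-\phi'(0)\|^2+O_\tau(|w-w'|).$$

(ii) *For $b,\epsilon\in(0,\infty)$ there is $\tau$ with the following property. Every control on $[0,\tau]$ of cost less than $b$ has a time at which all its flows on $X$ are within $\epsilon$ of $X^\star$ and all its flows on $Y$ are within $\epsilon$ of $v^\star$.*

(iii) *With $U_0:=\{v^\star\}$, we have $U_b\to U_a$ in Hausdorff distance as $b\downarrow a\ge0$.*

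*Proof.* (i) Monotonicity of $G_m$ and of the normal cone gives

$$\tfrac12\tfrac d{dt}\|\phi-\phi'\|^2\le-\sum_m(w_m-w'_m)\langle G_m(\phi'),\phi-\phi'\rangle.$$

The inner products are uniformly bounded and uniformly Lipschitz in $t$. Integrate by parts.

(ii) Choose $\tau_0$ so that the flows of $\bar w$ achieve accuracy $\epsilon/2$ at time $\tau_0$, and let $\tau=p\tau_0$. One of the $p$ consecutive blocks of length $\tau_0$ has cost less than $b/p$. For large $p$, (6) and (i) show that the end of this block is a suitable time.

(iii) Take $\tau$ from (ii) for $(a+1,\epsilon)$, and let $b\le a+1$. Consider an endpoint of a flow from $v^\star$ of cost less than $b$. It is within $\epsilon$ of the endpoint of a flow from $v^\star$ whose control $w$ has cost less than $b$ and duration at most $\tau$. Indeed, if the original duration exceeds $\tau$, apply (ii) to its last $\tau$ time units, restart from $v^\star$ at the resulting time, and use (i).

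Put $w':=(a/b)w+(1-a/b)\bar w$. By convexity of $I$, its endpoint lies in $U_a$. By (6), $|w-w'|\le(1-a/b)\sqrt{2\tau b}$, which tends to zero as $b\downarrow a$. Apply (i). □

*Proof of Proposition II.2.* Since $b_j\ne0$ for $j\in J$, we have $\dim S_c=\ell$ exactly when some $k$ satisfies all inequalities in (4) strictly. This holds at $c=0$. By Lemma A.3(iii), it persists under a small increase of any finite $c$. Hence $c^*>0$, and $\dim S_{c^*}<\ell$ if $c^*<\infty$.

Since $U_c$ is the closure of $\bigcup_{a<c}U_a$, we have $S_c=\bigcap_{a<c}S_a$. Compactness then gives $S_{c^*}\ne\emptyset$.

Suppose that $\hat x$ is the unique minimizer of $\sum_mw_mF_m$ over $X$. The flow of this constant control on $Y$ tends to $P_V\hat x$, so $P_V\hat x\in U_\infty$. The only point of $X$ with this projection is $\hat x$. Thus $S_\infty$ has at most one point, which completes (ii).

For (iii), suppose that $y\ne y'$ both lie in $S_{c^*}$. The inequalities that are tight at their midpoint have $b_j\perp y-y'$. There are therefore fewer than $\ell$ of them, and their gradients are independent. A small perturbation of the midpoint makes every inequality strict, contradicting $\dim S_{c^*}<\ell$. □

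## Appendix B: Proofs of Theorem III.2 and Corollary III.1

*Proof of Theorem III.2.* Put $d_n:=d(x_n)$ and

$$\zeta_n:=2\lambda_n\big\langle\nabla f(Tx_n)-G_{\xi_n}(Tx_n),\ Tx_n-P_{X^\star}x_n\big\rangle.$$

By (1) and convexity,

$$d_{n+1}^2\le d_n^2-\|Tx_n-x_n\|^2-2\lambda_n\big(f(Tx_n)-f^\star\big)+B^2\lambda_n^2+\zeta_n.\tag{7}$$

The $\zeta_n$ are martingale differences with $|\zeta_n|\le4B\lambda_nd_n$. Hoeffding's lemma gives

$$\mathbb E\big[e^{\theta\zeta_n}\mid\xi_0,\dots,\xi_{n-1}\big]\le\exp(8B^2\theta^2\lambda_n^2d_n^2).\tag{8}$$

*Step 1: $d_n\to0$.* Fix $\epsilon>0$. Since $\rho(x_n)\to0$ uniformly, compactness and (7) give $\gamma>0$ such that, for all large $n$,

$$d_n\ge\epsilon\quad\Longrightarrow\quad d_{n+1}^2\le d_n^2-\gamma\lambda_n+\zeta_n.$$

Let $\theta_m:=\gamma/(16B^2D^2\sup_{i\ge m}\lambda_i)$. By (8), the process $\exp\big(\theta_m\sum_{i=m}^{n-1}(\zeta_i-\gamma\lambda_i/2)\big)$, $n\ge m$, is a supermartingale. It ever exceeds $e^{\theta_m\epsilon^2}$ with probability at most $e^{-\theta_m\epsilon^2}$. These probabilities are summable because $\theta_m/\log m\to\infty$.

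Thus, almost surely, for all large $m$ and all $n>m$ such that $d_m,\dots,d_{n-1}\ge\epsilon$,

$$d_n^2\le d_m^2+\epsilon^2-\frac\gamma2\sum_{i=m}^{n-1}\lambda_i.$$

It follows that $d_n<\epsilon$ infinitely often. Since $d_{n+1}\le d_n+B\lambda_n$, it also follows that $\limsup_nd_n^2\le2\epsilon^2$.

*Step 2: convergence to a point.* Put $\varphi_j(k):=g_j(v^\star+k)$ for $k\in L$. We have $\|v_n-v^\star\|\le d_n$ and $\rho(x_n)\le d_n$. For large $n$, every index $j$ in (5) therefore satisfies $|\varphi_j(k_n)|\le3\Gamma d_n$ and $|\varphi_j(k_{n+1})|\le3\Gamma d_n$. Lemma A.2 yields

$$\mathrm{diam}\{k_i:i\ge n\}\le3\Gamma H\sup_{i\ge n}d_i.$$

Hence $x_n\to x_\infty\in X^\star$ almost surely, and

$$\|x_n-x_\infty\|\le(1+3\Gamma H)\sup_{i\ge n}d_i.\tag{9}$$

*Step 3: the rate.* For $x\in X$, let $u:=P_{K^\perp}(x-x^\star)$. Optimality of $x^\star$ gives $f(x)-f^\star\ge\mu_0\|u\|^2$ with $\mu_0>0$. The point $x-u$ lies in $x^\star+K$, where the constraints are affine, and violates them by at most $\Gamma\|u\|$.

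By Hoffman's theorem [17], the distance to the solution set of a consistent finite system of affine inequalities is at most a constant times the largest violation. Thus $f-f^\star\ge\mu d^2$ on $X$ for some $\mu>0$. Comparing with $P_Xx$, we obtain

$$f(Tx)-f^\star\ge\mu d(x)^2-(B+2\mu D)\rho(x)\qquad(x\in C).$$

Insert this and (EB) into (7), and complete the square in $\rho(x_n)$:

$$d_{n+1}^2\le(1-2\mu\lambda_n)d_n^2+O(\lambda_n^2)+\zeta_n.$$

Fix a large $n$. Put $\theta:=\mu/(8B^2\lambda_{\lfloor n/2\rfloor})$ and $\psi_i:=\theta^{-1}\log\mathbb E[e^{\theta d_i^2}]$. By (8) and Jensen's inequality,

$$\psi_{i+1}\le(1-\mu\lambda_i)\psi_i+O(\lambda_i^2)\qquad(\lfloor n/2\rfloor\le i<n).$$

Hence $\psi_n\le D^2e^{-\mu n\lambda_n/2}+O(\lambda_n)=O(\lambda_n)$. Markov's inequality gives $\mathbb P[d_n^2>\psi_n+2\theta^{-1}\log n]\le n^{-2}$. The Borel–Cantelli lemma and (9) finish the proof. □

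*Proof of Corollary III.1.* By Lemma A.1, $P_C$ is inactive at every trial step after a deterministic number of iterations. A step of size $\lambda$ then multiplies $F_m$ by $(1-\lambda\|z_m\|^2)^2$. Since $\|G_m\|^2=2\|z_m\|^2F_m$, the Armijo test with constant $c_A\in(0,1)$ passes whenever $\lambda\|z_m\|^2\le2(1-c_A)$. Thus $\lambda_n=\overline\lambda_n$ from a deterministic index on. □

## Appendix C: Proofs of Theorems III.1 and III.3

Fix $a\in(0,\infty)$. We consider a family of runs, each observed on an index interval $W=[n_0,n_1]$. The symbol $o(1)$ denotes a quantity that tends to zero along the family, uniformly over $W$ and over all sample paths. We assume that $\rho(x_n)=o(1)$ on $W$ and that one of the following holds.

**(W1)** $\lambda\to0$, $n_1-n_0=\lceil e^{a/\lambda}\rceil$, and $\lambda_n=(1+o(1))\lambda$ on $W$.

**(W2)** $n_0\to\infty$, $n_1=\infty$, and $\lambda_n=(1+o(1))a/\log n$ on $W$.

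We compare the algorithm with a reference sequence driven by the same samples:

$$r_{n_0}:=v^\star,\qquad r_{n+1}:=P_Y\big(r_n-\lambda_nG_{\xi_n}(r_n)\big).$$

The plan is to show that $r_n$ explores $U_a$ while $k_n$ travels only a bounded distance. On a long stretch where $k_n$ barely moves, $U_a+k_n$ must then nearly fit inside $X$.

For $s\in W$, put $n(t):=s+\lfloor t/\lambda_s\rfloor$, and define the *empirical control* $w^s(t):=\mathbf 1_{\xi_{n(t)}}$. Mogulskii's theorem [18, Theorem 5.1.2] states that, on a fixed interval $[0,\tau]$ and as $\lambda_s\to0$,

$$\liminf\lambda_s\log\mathbb P[w^s\in\mathcal O]\ge-\inf_{\mathcal O}I,\qquad\limsup\lambda_s\log\mathbb P[w^s\in\mathcal F]\le-\inf_{\mathcal F}I\tag{10}$$

for open sets $\mathcal O$ and closed sets $\mathcal F$ of controls in the metric $|\cdot|$.

**Lemma C.1** *Fix $\tau$. For $t\le\tau$ with $n(t)\in W$, the point $x_{n(t)}$ is within $o(1)$ of the flow of $w^s$ on $X$ from $P_Xx_s$. Likewise, $r_{n(t)}$ is within $o(1)$ of the flow of $w^s$ on $Y$ from $r_s$.*

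*Proof.* Let $(x,x_+)$ be one step of either sequence, with sampled gradient $G$. Let $(\phi,\phi_+)$ be the corresponding step, of duration $\lambda_s$, of the flow on $\Omega\in\{X,Y\}$. Both pairs $(p,p_+)$ satisfy

$$\|p_+-y\|^2\le\|p-y\|^2-2\lambda_s\langle G(p),p-y\rangle+o(\lambda_s)\qquad(y\in\Omega).$$

For Algorithm 1, this uses (1), $\|Tx_n-x_n\|=o(1)$, and $\lambda_n=(1+o(1))\lambda_s$.

Since $\|\phi_+-\phi\|\le B\lambda_s$ and $\mathrm{dist}(x,\Omega)=o(1)$, the inequality for the flow also holds with $y=x$. Combining it with the inequality for the sequence at $y=\phi_+$ gives

$$\|x_+-\phi_+\|^2\le\|x-\phi\|^2-2\lambda_s\langle G(x)-G(\phi),x-\phi\rangle+o(\lambda_s).$$

The inner product is nonnegative. Sum over at most $\tau/\lambda_s$ steps. □

Given $\epsilon>0$, call $n\in W$ *calm* if $\|v_n-r_n\|\le\epsilon$.

**Lemma C.2** *Fix $\epsilon>0$ and an integer $p\ge1$. There is $\tau$ such that the following hold with probability tending to one.*

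(E1) *$\mathrm{dist}(r_n,U_a)\le\epsilon$ for all $n\in W$.*

(E2) *Every subinterval of $W$ whose steps sum to at least $2\tau$ contains a calm index.*

*In case (W1), the following also hold with probability tending to one.*

(E3) *When $W$ is cut into $2p$ nearly equal parts, each part contains, for each $j\in J$, an index $n$ with $g_j(r_n)\ge\sigma_j(a)-\Gamma\epsilon$.*

(E4) *$d(x_{n_1})\le\epsilon/2$ and $\|r_{n_1}-v^\star\|\le\epsilon/2$. In particular, $n_1$ is calm.*

*Proof.* By Lemma A.3(iii), choose $b>a$ such that $U_b$ lies within $\epsilon/4$ of $U_a$. Take $\tau$ from Lemma A.3(ii) for $(b,\epsilon/4)$.

Call $s$ *good* if $|w^s-w|<\delta$ on $[0,2\tau]$ for some control $w$ with $I(w)<b$. By Lemmas A.3(i) and C.1, we can fix $\delta>0$ so that both sequences then stay within $\epsilon/4$ of the corresponding flows of $w$.

By (10), $s$ fails to be good with probability at most $e^{-(b-o(1))/\lambda_s}$. The sum of these bounds over $W$ tends to zero in both (W1) and (W2). We may therefore assume that every $s$ is good. Lemma A.3(ii) then gives a calm index within $\tau/\lambda_s$ steps of $s$, which proves (E2).

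For (E1), take the smallest $s\ge n_0$ with $t:=(n-s)\lambda_s\le2\tau$. If $s=n_0$, the flow of $w$ on $Y$ starts at $v^\star$ and stays in $U_b$. Otherwise $t\ge\tau$. The flow has then passed within $\epsilon/4$ of $v^\star$, so by Lemma A.3(i) it is within $\epsilon/4$ of $U_b$ at time $t$. In either case $\mathrm{dist}(r_n,U_a)\le3\epsilon/4$.

For (E3), let $u$ maximize $g_j$ over $U_a$. Choose a control of cost $a'<a$ whose flow from $v^\star$ ends within $\epsilon/4$ of $u$. Prefix it with a long stretch of $\bar w$, at no cost, so that all its flows on $Y$ end within $\epsilon/2$ of $u$.

Whenever $w^s$ is close enough to this control, the reference sequence comes within $\epsilon$ of $u$. By (10), this closeness has probability at least $e^{-(a'+o(1))/\lambda}$. Each part of $W$ contains $e^{(a-o(1))/\lambda}$ disjoint, hence independent, sample windows. One of them succeeds with probability tending to one.

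For (E4), consider the last $\lceil\tau'/\lambda\rceil$ steps, with $\tau'$ large and fixed. Their empirical control tends to $\bar w$ in probability by the law of large numbers. Apply Lemmas A.3(i) and C.1 and the uniform convergence of the flows of $\bar w$. □

Say that $k^\circ\in L$ has *margin* $\beta>0$ if $\sigma_j(a)+\langle b_j,k^\circ\rangle\le-\beta$ for all $j\in J$. The next lemma has no error term, so it can be applied over exponentially many iterations.

**Lemma C.3** *Let $\beta>0$, $\eta:=\beta/(4\Gamma)$, and $\epsilon^2\le\min\{\eta^2/4,\ \eta^3/(8D)\}$. Far enough along the family, (E1) and (E2) imply the following. For every $k^\circ$ of margin $\beta$ and all calm indices $s<s'$,*

$$\|k_{s'}-k^\circ\|^2\le\|k_s-k^\circ\|^2-\eta\sum_{n=s}^{s'-1}\|\pi_n\|.\tag{11}$$

*If such a $k^\circ$ exists, then for every calm $s$ and every $n\ge s$ in $W$,*

$$\|v_n-r_n\|^2\le2\epsilon^2+2D\sum_{i=s}^{n-1}\|\pi_i\|.\tag{12}$$

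*Proof.* Put $h_n:=\|v_n-r_n\|^2$ and $q_n:=\|k_n-k^\circ\|^2$. At step $n$, let $k':=k^\circ-\eta\pi_n/\|\pi_n\|$, with $k':=k^\circ$ if $\pi_n=0$. By (E1),

$$g_j(r_n+k')\le-\beta+\Gamma\epsilon+\Gamma\eta\le-\beta/2\qquad(j\in J).\tag{13}$$

Since $r_n\in Y$, it follows that $r_n+k'\in X$.

The map $A_n:=\mathrm{Id}-\lambda_nG_{\xi_n}$ is nonexpansive for small $\lambda_n$ and commutes with translations in $L$. Since $x_{n+1}=A_nTx_n$, inequality (1) gives

$$\|x_{n+1}-A_nr_n-k'\|\le\|x_n-r_n-k'\|.$$

The vector $\nu:=A_nr_n-r_{n+1}$ lies in $V\cap N_Y(r_{n+1})$ and has norm at most $B\lambda_n$. Hence

$$\langle\nu,x_{n+1}-r_{n+1}-k'\rangle\le B\lambda_n\rho(x_{n+1})=o(\lambda_n).$$

Thus $\|x_{n+1}-r_{n+1}-k'\|^2\le\|x_n-r_n-k'\|^2+o(\lambda_n)$. Substituting the definition of $k'$ gives

$$h_{n+1}+q_{n+1}\le h_n+q_n-2\eta\|\pi_n\|+o(\lambda_n).\tag{14}$$

By (E2), the error terms from one calm index to the next, or to the end of $W$, eventually sum to at most $\epsilon^2$. Also $|q_{n+1}-q_n|\le2D\|\pi_n\|$. Summing (14) from the last calm index not exceeding $n$ proves (12).

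We next obtain an exact decrease when $h_n\le\eta^2$. In that case, (13) shows that every index $j$ in (5) satisfies

$$\langle b_j,k_n-k'\rangle=g_j(x_n)-g_j(v_n+k')\ge\beta/4-o(1)\ge0.$$

So $\langle\pi_n,k_n-k'\rangle\le0$, that is, $\langle\pi_n,k_n-k^\circ\rangle\le-\eta\|\pi_n\|$. As $\|\pi_n\|=o(1)$, we obtain

$$q_{n+1}\le q_n-\eta\|\pi_n\|.\tag{15}$$

It suffices to prove (11) for consecutive calm indices. If $h_n\le\eta^2$ throughout $[s,s')$, sum (15). Otherwise, (12) shows that $\Pi:=\sum_{n=s}^{s'-1}\|\pi_n\|\ge\eta^2/(4D)$, so $2\epsilon^2\le\eta\Pi$. Summing (14) now gives

$$q_{s'}\le q_s+2\epsilon^2-2\eta\Pi\le q_s-\eta\Pi.\qquad\square$$

**Lemma C.4** *In case (W1) with $a<c^*$, $\mathrm{dist}(x_{n_1},S_a)\to0$ in probability.*

*Proof.* If $L=\{0\}$, this is (E4). Otherwise, since $a<c^*$, some $k^\circ$ has a margin $\beta>0$. Let $\eta:=\beta/(4\Gamma)$ and fix $\theta\in(0,1)$. Choose $p$ large and $\epsilon\le\theta$ small so that, with $\Pi:=D^2/(\eta p)$,

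$$\Gamma\big(\epsilon+\Pi+\sqrt{2\epsilon^2+2D\Pi}\big)<\theta\beta/2.$$

Take $\epsilon$ small enough also for Lemma C.3 to apply with the margins $\beta$ and $\theta\beta/2$. Assume (E1)–(E4).

By (11), the sequence $(k_n)$ travels a distance of at most $D^2/\eta$ between the first calm index and $n_1$. Group the $2p$ parts of $W$ into $p$ consecutive pairs. By (E2), the first half of each pair contains a calm index. For some pair, with such an index $s$, the distance traveled from $s$ to the end of the pair is at most $\Pi$.

For $j\in J$, take $n$ in the second half of this pair as in (E3). By (12),

$$\begin{aligned}\sigma_j(a)+\langle b_j,k_s\rangle&\le g_j(r_n+k_s)+\Gamma\epsilon\\&\le g_j(x_n)+\Gamma\big(\epsilon+\Pi+\sqrt{2\epsilon^2+2D\Pi}\big).\end{aligned}$$

Since $g_j(x_n)\le o(1)$, the right side is eventually at most $\theta\beta/2$. Hence $\hat k:=(1-\theta)k_s+\theta k^\circ$ has margin $\theta\beta/2$, and $v^\star+\hat k\in S_a$.

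Lemma C.3 holds pathwise for all points of this margin, so it applies to the random point $\hat k$. It gives $\|k_{n_1}-\hat k\|\le\|k_s-\hat k\|\le\theta D$. With (E4), we obtain $\mathrm{dist}(x_{n_1},S_a)\le\theta(1+D)$. Since $\theta$ is arbitrary, the lemma follows. □

*Proof of Theorem III.1.* Fix $a<c\wedge c^*$. Take any family with $\lambda\to0$, arbitrary initial points, and $n_1\ge e^{c/\lambda}$. Then $n_0:=n_1-\lceil e^{a/\lambda}\rceil\to\infty$, so Lemma A.1 gives $\rho(x_n)=o(1)$ on $W$. Thus Lemma C.4 applies.

By Proposition II.2(i) and compactness, $S_a\to S_{c\wedge c^*}$ in Hausdorff distance as $a\uparrow c\wedge c^*$. This proves the first assertion. Letting $c\uparrow c^*$ proves the second. □

*Proof of Theorem III.3.* (i) Fix $a<c\wedge c^*$, and take $n_1=n$ and $\lambda=\lambda_n$. Then $e^{a/\lambda}=n^{a/(\lambda_n\log n)}=o(n)$. The hypotheses give $\lambda_i/\lambda_n\to1$ uniformly for $n/2\le i\le n$. So (W1) holds, and we conclude as in Theorem III.1.

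(ii) Use (W2) with $a=c$. By Lemma C.2 and (11), the event $\sum_n\|\pi_n\|<\infty$ has probability at least $1-o(1)$ as $n_0\to\infty$. This event does not depend on $n_0$, so $(k_n)$ converges almost surely. By (i), $v_n\to v^\star$ in probability, and the limit of $(x_n)$ lies in $S_c$.

(iii) The point $k^\circ:=P_Ly$ has a positive margin for $a=c$. The index $n_0$ is calm and $k_{n_0}=k^\circ$. Lemma A.1 gives $\rho(x_n)=o(1)$ for all $n\ge n_0$. On (E1) and (E2), inequality (11) forces $\pi_n=0$ for all $n\ge n_0$, so $x_\infty=y$.

(iv) Here $M\ge2$. Apply the second Borel–Cantelli lemma to disjoint blocks of samples. Almost surely, for each $m$, there are infinitely many $s$ at which $\lfloor\frac12\log_Ms\rfloor$ consecutive samples equal $m$. For such large $s$, we have $w^s=\mathbf 1_m$ on $[0,c/(4\log M)]$.

If $x_n\to y$ on such a path, Lemmas A.3(i) and C.1 show that the flow of $\mathbf 1_m$ on $X$ from $y$ is constant. Then $y$ minimizes every $F_m$ over $X$, contrary to the hypothesis. □
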